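# Error Bounds and Approximate Subdifferentials in Banach Spaces: A Converse to the Subdifferential Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a solvable lower semicontinuous inequality on a Banach space has an error bound if and only if its residual has a continuous nonnegative minorant, with the same zero set, whose approximate subgradients are bounded away from zero off that set. The optimal constant is recovered in the limit. The same holds for viscosity β-subderivatives on β-smooth spaces. The proof rests on an approximation theorem for Lipschitz functions whose strong slope is bounded below. We give applications to implicit multifunctions and exact penalization.

## 1. Introduction

Let $X$ be a real Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $S$ be the solution set of the inequality $f(x)\le0$. Write $d_S(x)=d(x,S)$ and $f_+=\max\{f,0\}$. We are concerned with error bounds
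$$m\,d_S(x)\le f_+(x),\tag{1}$$
where $m>0$. Ngai and Théra [13, Corollary 3.1] prove that $S\ne\emptyset$ and that (1) holds on $X$ as soon as
$$\|x^*\|\ge m\quad\text{for all }x\notin S,\ x^*\in\partial f(x),\tag{2}$$
where $\partial$ is any presubdifferential (see also [16]). Their examples include the viscosity β-subdifferentials on β-smooth spaces, and the subdifferentials of Ioffe and Clarke on all Banach spaces.

Condition (2) is not necessary, since $f$ may oscillate away from $S$. However, to obtain (1) it is enough to check (2) for a minorant of $f_+$ with the same zero set. *Can every error bound be obtained in this way?*

The obvious candidate is $m\,d_S$. It works for the Fréchet subdifferential, but that is a presubdifferential only on Asplund spaces. For Ioffe's subdifferential it fails, for suitable $S$, in every infinite-dimensional space. For the Hadamard viscosity subdifferential it fails already in $\ell_2$ (Proposition 2.2). Accordingly, [13, Proposition 2.1] approximates β-subderivatives of $d_S$ by unit normals only in the β-topology.

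The known characterizations leave the question open. Those valid in all Banach spaces use slopes [2, 7, 9, 11] or assume some convexity. The identification of slopes with subgradient norms, in the nonconvex case, is confined to the Fréchet subdifferential on Asplund spaces [11, Proposition 2.1 and Remark 5]. The necessary dual conditions of Wei, Théra and Yao [15] even characterize Asplund spaces. For limiting subgradients of $d_S$ outside $S$, see [12].

We prove that the answer is affirmative for Ioffe's approximate subdifferential on **every** Banach space, and hence for every smaller presubdifferential, with an arbitrarily small loss in $m$ (Theorem 5.1). The loss cannot be removed, and Clarke's subdifferential cannot be used instead.

The minorant is continuous, and locally Lipschitz off $S$. It is globally Lipschitz when $X$ has a fundamental biorthogonal system, for instance when $X$ is separable or reflexive. Its key feature is that, near each point outside $S$, finitely many descent directions suffice.

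We take a lower envelope of functions that decrease along tubes. This idea comes from finite-dimensional control theory, notably patchy feedbacks [1] and converse Lyapunov theorems [14]. There, compactness makes the family of tubes locally finite. Obtaining local finiteness without compactness is the main work here.

Section 2 fixes the notation. Section 3 constructs the tubes, and Section 4 proves the approximation theorem. Section 5 treats error bounds, implicit multifunctions and penalization.

## 2. Preliminaries

We write $B_X$ for the closed unit ball and $B(x,r)$ for an open ball. The lower Dini derivative and the strong slope of $\varphi$ are
$$d^-\varphi(x;v)=\liminf_{t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}t,\qquad |\nabla\varphi|(x)=\limsup_{y\to x}\frac{[\varphi(x)-\varphi(y)]_+}{\|x-y\|}.$$
If $S$ is nonempty and closed, then $|\nabla d_S|=1$ off $S$.

A *presubdifferential* [13] depends only on the local behavior of a function, agrees with the usual subdifferential on convex functions, and obeys the following fuzzy rule. Let $f$ be lower semicontinuous, let $g$ be convex and Lipschitz, and let $f+g$ have a finite local minimum at $x$. Then there are $x_1,x_2$ arbitrarily near $x$, with $f(x_1)$ arbitrarily near $f(x)$, such that $\partial f(x_1)+\partial g(x_2)$ contains an element of arbitrarily small norm.

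For $\varphi$ Lipschitz near $x$, Ioffe's approximate subdifferential [10] is
$$\partial_a\varphi(x)=\bigcap_{E,U}\ \mathrm{cl}^{*}\bigcup_{y\in U}\{x^*:\langle x^*,v\rangle\le d^-\varphi(y;v)\ \text{for all }v\in E\}.$$
Here $E$ runs over the finite-dimensional subspaces, $U$ runs over the neighborhoods of $x$, and $\mathrm{cl}^*$ is the weak\* closure.

Call a presubdifferential $\partial$ *admissible* if $\partial\varphi(x)\subset\partial_a\varphi(x)$ whenever $\varphi$ is Lipschitz near $x$. Examples are Ioffe's subdifferential on any Banach space, the viscosity β-subdifferential on a β-smooth space, and the limiting subdifferential on an Asplund space.

Let $\Omega\subset X$ be open. We say that $\varphi$ satisfies $(D_m)$ on $\Omega$ if it is locally Lipschitz there and each $x\in\Omega$ has a neighborhood $U$ and a **finite** set $V\subset B_X$ with
$$\min_{v\in V}d^-\varphi(y;v)\le-m\quad\text{for all }y\in U.$$

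**LEMMA 2.1.** *Let $\varphi:X\to\mathbb R$ be continuous, $\Omega$ open and $m>0$.*

(a) *If $\varphi$ satisfies $(D_m)$ on $\Omega$, then $\|x^*\|\ge m$ for all $x\in\Omega$ and $x^*\in\partial_a\varphi(x)$.*

(b) *If $\partial$ is a presubdifferential and $\|x^*\|\ge m$ for all $x\in\Omega$ and $x^*\in\partial\varphi(x)$, then $|\nabla\varphi|\ge m$ on $\Omega$.*

(c) *If $|\nabla\varphi|\ge m$ on $x+rB_X$, then $\inf_{x+rB_X}\varphi\le\varphi(x)-mr$.*

*Proof.* (a) Take $E=\operatorname{span}V$. The union in the definition of $\partial_a$ lies in the weak\* closed set $\{x^*:\min_{v\in V}\langle x^*,v\rangle\le-m\}$.

Parts (b) and (c) are standard. If $|\nabla\varphi|(x)<m'<m$, then $\varphi+m'\|\cdot-x\|$ has a local minimum at $x$, and the fuzzy rule contradicts the hypothesis of (b). If (c) failed, Ekeland's principle would give an interior point of the ball with slope less than $m$. □

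By the Josefson–Nissenzweig theorem [6, Chapter XII], the dual of every infinite-dimensional Banach space contains a weak\* null sequence $(e_n^*)$ of unit vectors. The next example adapts a convex function of Borwein and Fabian [3].

**PROPOSITION 2.2.** *Every infinite-dimensional $X$ contains a nonempty closed set $S$ with $0\notin S$ and $0\in\partial_ad_S(0)$. In $\ell_2$ one can also arrange that $0$ is a Hadamard viscosity subderivative of $d_S$ at $0$.*

*Proof.* Put $g(x)=\sup_n(\langle e_n^*,x\rangle-1/n)\ge0$ and $S=\{g\ge1\}$. The supremum is attained when it is positive. Hence $S$ is a union of half-spaces, and $d_S=(1-g)_+$. For each $v$,
$$g(tv)/t=\sup_n\big(\langle e_n^*,v\rangle-1/(nt)\big)\to0\quad\text{as }t\downarrow0.$$
Thus $d^-d_S(0;\cdot)=0$, which gives the first assertion.

In $\ell_2$, take the coordinate functionals. Choose convex 1-Lipschitz $C^1$ functions $h_n$, vanishing on $(-\infty,0]$, with $h_n(t)\ge t-1/n$. The function $G(x)=\|(h_n(x_n))_n\|_2$ is convex and Lipschitz. It is Gâteaux differentiable, by dominated convergence and because $h_n'=0$ wherever $h_n=0$. Its derivative is therefore bounded and norm-to-weak\* continuous, so $G$ is Hadamard smooth. Finally, $G\ge g$, $G(0)=0$ and $G'(0)=0$, so $d_S+G$ is minimal at $0$. □

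We say that an infinite-dimensional $X$ has *property (JN)* if there are unit functionals $(x_\gamma^*)_{\gamma\in\Gamma}$, with $|\Gamma|=\operatorname{dens}X$, such that $(\langle x_\gamma^*,x\rangle)_\gamma\in c_0(\Gamma)$ for every $x$. Normalizing the functionals of a fundamental biorthogonal system gives such a family. In particular, (JN) holds for infinite-dimensional separable, reflexive and weakly compactly generated spaces, and for $\ell_\infty$ (see [8]).

## 3. Locally Finite Families of Tubes

In this section $X$ is infinite-dimensional and $0<\rho\le\tau/16$. To each $c\in X$ are assigned a finite set $Q(c)\subset X$ and a nonempty compact set $K(c)\subset\operatorname{span}Q(c)$. No regularity in $c$ is assumed.

Let $0\le q<1$. A *$q$-tube* is determined by a center $c$, a base $A\subset B(c,\rho)$, a vector $u\in B_X$ and a radius $r\in(0,\tau]$. It consists of the points
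$$y=a+tu+b+w,\tag{3}$$
where
$$a\in A,\qquad(t,b)\in\big([0,\tau]\times\{0\}\big)\cup\big(\{\tau\}\times K(c)\big),\qquad\|w\|\le r+qt.$$
So the base first moves in a direction of our choice, and then along the prescribed set $K(c)$.

We need locally finite families of tubes whose bases cover $X$. By Corson's theorem [4], the bases cannot all be convex if $X$ is reflexive. Note that if an indexed family is not locally finite, then some convergent sequence $(y_n)$ has its terms in members with distinct indices.

**LEMMA 3.1.** *If $X$ has (JN) and $0\le q<1$, there is a locally finite family of $q$-tubes whose bases cover $X$.*

*Proof.* By paracompactness, take a locally finite cover $(U_\alpha)$ of $X$ by nonempty open sets of diameter less than $\rho$. It has at most $\operatorname{dens}X$ members. The function $g(x)=\max_\alpha d(x,X\setminus U_\alpha)$ is positive and 1-Lipschitz. For $j=(\alpha,n)$ with $n\in\mathbb Z$, put
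$$A_j=\{x:2^{-n}\le g(x)=d(x,X\setminus U_\alpha)<2^{1-n}\},\qquad R_j=2^{-n-1}.$$
The sets $A_j$ cover $X$. The family $(A_j+R_jB_X)$ is locally finite, because
$$A_j+R_jB_X\subset U_\alpha\cap\{2^{-n-1}\le g\le2^{2-n}\}.$$
Discard the empty $A_j$ and pick $c_j\in A_j$.

Set $\lambda=(1-q)/3$. By compactness, for each $j$ all but finitely many $\gamma$ satisfy $|x_\gamma^*|\le\lambda\tau$ on $K(c_j)$. By transfinite induction, choose such indices $\gamma(j)$ injectively, and write $x_j^*=x_{\gamma(j)}^*$. Choose $x_j\in B_X$ with $\langle x_j^*,x_j\rangle\ge1-\lambda$.

For $\sigma=\pm1$, take the tube with center $c_j$ and
$$A=\{a\in A_j:\sigma\langle x_j^*,a\rangle\ge0\},\qquad u=\sigma x_j,\qquad r_j=\lambda\min\{R_j/3,\tau/2\}.$$
Each of its points (3) satisfies
$$\sigma\langle x_j^*,y\rangle\ge(1-\lambda)t-\lambda t-r_j-qt=\lambda t-r_j.$$

Suppose that points $y_n$ of the form (3), with distinct indices $j_n$, converge to $y$. Then $\langle x_{j_n}^*,y_n\rangle\to0$, so
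$$t_n\le\min\{R_{j_n}/3,\tau/2\}+o(1).$$
Consequently $b_n=0$ for large $n$, and $\|y_n-a_n\|\le2t_n+r_{j_n}\le R_{j_n}+o(1)$. Thus $d(y,A_{j_n}+R_{j_n}B_X)\to0$, contradicting local finiteness. □

In general only a sequence of functionals is available. We supplement it with a tree of subspaces of decreasing size, in the manner of Davies [5].

**LEMMA 3.2.** *Every infinite-dimensional Banach space is covered by the bases of a locally finite family of $0$-tubes.*

*Proof.* Fix a weak\* null sequence $(e_N^*)$ of unit functionals, and vectors $e_N\in B_X$ with $\langle e_N^*,e_N\rangle\ge1/2$. Call $Z\subset X$ *saturated* if it is a $\mathbb Q$-linear subspace, contains every $e_N$, and contains $Q(c)$ for each $c\in Z$.

*Step 1: a tree.* A *node* is a pair $(\mathcal Y,Z)$, with $Z$ saturated and $\mathcal Y$ a finite family of saturated sets, that satisfies the two conditions below. Here $W$ is the closed linear span of $\bigcup\mathcal Y$.

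(a) $d(z,W)=d(z,W\cap Z)$ for all $z\in Z$.

(b) The closure of the image of $Z$ in $X/W$ is infinite-dimensional and has density $|Z|$.

The root is $(\emptyset,Z)$, with $Z$ dense, saturated and of cardinality $\operatorname{dens}X$. A node with countable $Z$ is a leaf.

Otherwise, let $\kappa=|Z|$ and enumerate $Z=\{z_\alpha:\alpha<\kappa\}$. We construct increasing saturated sets $Z_\alpha\subset Z$ with $z_\alpha\in Z_\alpha$ and $|Z_\alpha|=\mu_\alpha:=|\alpha|+\aleph_0$. Put
$$Y_\alpha=\bigcup_{\xi<\alpha}Z_\xi,\qquad\mathcal Y_0=\mathcal Y,\qquad\mathcal Y_\alpha=\mathcal Y\cup\{Y_\alpha\}\quad(\alpha>0),$$
and let $W_\alpha$ be the closed linear span of $\bigcup\mathcal Y_\alpha$. For $z\in Z$ and $\alpha>0$, condition (a) gives
$$d(z,W_\alpha)=\inf_{y\in Y_\alpha}d(z-y,W\cap Z)\ge d(z,W_\alpha\cap Z).$$
For $\alpha=0$ the same inequality is (a) itself. So for each $z\in Z$ we can fix a sequence in $W_\alpha\cap Z$ whose distances to $z$ tend to $d(z,W_\alpha)$.

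Since $|Y_\alpha|\le\mu_\alpha<\kappa$, the image of $Z$ in $X/W_\alpha$ still has density $\kappa$. By Riesz's lemma, there are $\mu_\alpha$ points of $Z$ whose images form a bounded $1/2$-separated family. Let $Z_\alpha$ be the smallest saturated set that contains these points, $Y_\alpha$ and $z_\alpha$, and contains with each point its fixed sequence. Then $(\mathcal Y_\alpha,Z_\alpha)$ is a node. These nodes are the children of $(\mathcal Y,Z)$.

Cardinalities decrease strictly along a branch, so every branch ends in a leaf. The leaves have two properties.

(T1) For each $x\in X$, some leaf satisfies $d(x,Z)<\rho$ and $d(x,Y)\ge\rho$ for all $Y\in\mathcal Y$.

(T2) Of two distinct leaves, one has its set $Z$ contained in a member of the other's family $\mathcal Y$.

For (T1), descend from the root, always taking the least $\alpha$ with $d(x,Z_\alpha)<\rho$. For (T2), the two branches separate at indices $\alpha<\alpha'$, and $Z_\alpha\subset Y_{\alpha'}$.

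*Step 2: the tubes.* For each leaf, enumerate $Z=\{c_1,c_2,\dots\}$. Given a leaf and $n\le N$ such that $|e_N^*|\le\tau/8$ on $K(c_n)$, define the *$N$-cell* with center $c_n$ by
$$C=\{x:\|x-c_n\|<\rho-4/N,\ \ d(x,Y)>\rho-1/N\text{ for all }Y\in\mathcal Y\}.$$
Let $G_N$ be the union of the $N$-cells. By (T1) and the compactness of $K(c_n)$, the open sets $G_N$ cover $X$. Choose a locally finite open cover $(H_N)$ with $H_N\subset G_N$.

Fix an $N$-cell $C$ with center $c$, and put $F=\operatorname{span}(\{c\}\cup Q(c))$. There are $v_1,v_2,\ldots\in Z\cap B_X$ with
$$d(v_j-v_l,W+F)\ge1/2\quad(j\ne l).\tag{4}$$
Indeed, (b) and Riesz's lemma give such elements of $Z$ with quotient norm less than $1$ in $X/W$. By (a), we may subtract elements of $W\cap Z$ to bring them into $B_X$.

For $a\in C\cap H_N$ and $Y\in\mathcal Y$, choose $x_Y^*\in B_{X^*}$ vanishing on $Y$ with $\langle x_Y^*,a\rangle=d(a,Y)$. By the pigeonhole principle in $[-1,1]^{\mathcal Y}$, there is an integer $J$, independent of $a$, such that some distinct $j,l\le J$ satisfy
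$$|\langle x_Y^*,v_j-v_l\rangle|\le1/(\tau N)\quad\text{for all }Y\in\mathcal Y.$$
Choose a sign $\sigma$ with $\sigma\langle e_N^*,a\rangle\ge0$. Order $j,l$ so that $\sigma\langle e_N^*,v_j-v_l\rangle\ge0$, and put
$$u=\tfrac14(v_j-v_l)+\tfrac12\sigma e_N\in B_X.$$
Split $C\cap H_N$ into finitely many bases according to $(j,l,\sigma)$. Give each base the center $c$, this vector $u$, and the radius $\min\{\tau,1/(2N)\}$. We call the resulting tubes *$N$-tubes*. As $N$ varies, their bases cover $X$.

*Step 3: local finiteness.* We claim that each point (3) of an $N$-tube satisfies
$$d(y,Z)\le\rho-3/N,\qquad d(y,Y)\ge\rho-2/N\quad(Y\in\mathcal Y),\tag{5}$$
$$\sigma\langle e_N^*,y\rangle\ge t/8-1/(2N).\tag{6}$$
The first inequality holds because $c+tu+b\in\overline Z$. For the second, recall that $e_N\in Y$. If $b=0$, then
$$d(y,Y)\ge\langle x_Y^*,y\rangle\ge\rho-\frac1N-\frac1{4N}-\frac1{2N}.$$
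If $t=\tau$, then (4) gives $d(y,Y)\ge d(y,W+F)\ge\tau/8-\rho\ge\rho$. Finally, (6) follows from $\sigma\langle e_N^*,u\rangle\ge1/4$ and $|\langle e_N^*,b\rangle|\le t/8$.

By (5) and (T2), $N$-tubes from different leaves are at distance at least $1/N$. Each leaf has finitely many $N$-tubes. So for each fixed $N$ the $N$-tubes form a locally finite family.

It remains to exclude a convergent sequence $y_n\to y$ taken from $N_n$-tubes with $N_n\to\infty$. In that case (6) gives $t_n\to0$. Hence $b_n=0$ eventually, and $a_n\to y$. Since $a_n\in H_{N_n}$, this contradicts the local finiteness of $(H_N)$. □

## 4. Approximation by Functions with Large Subgradients

**THEOREM 4.1.** *Let $f$ be $L$-Lipschitz on a Banach space $X$, and suppose that $|\nabla f|\ge M$ on an open set $\Omega$. Let $0<m<M$, and let $\delta:\Omega\to(0,\infty)$ be continuous. Then there is a continuous $\varphi:X\to\mathbb R$ satisfying $(D_m)$ on $\Omega$, with*
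$$f-\delta\le\varphi\le f\ \text{ on }\Omega,\qquad\varphi=f\ \text{ off }\Omega.$$
*If $X$ is finite-dimensional or has (JN), then $\varphi$ can be taken $3L$-Lipschitz on $X$.*

*Proof.* We may assume $\Omega\ne\emptyset$, so that $M\le L$.

If $\dim X<\infty$, compactness gives at each $y\in\Omega$ a unit vector $v$ with $d^-f(y;v)\le-M$. So $\varphi=f$ works, with $V$ a finite $(M-m)/L$-net of the unit sphere.

Now let $X$ be infinite-dimensional. Choose $\eta\in(0,1/16]$ such that
$$q:=\frac{L+m+3L\eta}{2L}<1.$$

*Step 1: scales.* Extend $\delta$ by zero, and put
$$\omega(x)=\inf_{y\in X}\Big(\min\{\delta(y)/(2L),1\}+\tfrac14\|x-y\|\Big).$$
This function is $1/4$-Lipschitz, is positive exactly on $\Omega$, and satisfies $2L\omega\le\delta$.

For $k\ge0$, put
$$\ell=2^{-k},\qquad\Omega_k=\{\ell\le\omega<2\ell\},\qquad\tau=\frac{(M-m)\ell}{4L}\le\frac\ell4,\qquad\rho=\eta\tau.$$
The sets $\Omega_k$ cover $\Omega$. Within distance $2\ell$ of $\Omega_k$ we have
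$$\ell/2\le\omega\le5\ell/2.\tag{7}$$

*Step 2: paths.* Let $d(c,\Omega_k)\le\rho$. Choose an integer $n$ with $h=\ell/n\le\rho/3$. By (7) and Lemma 2.1(c), there are points $x_0=c,x_1,\dots,x_n$ with
$$\|x_{j+1}-x_j\|\le h,\qquad f(x_{j+1})\le f(x_j)-Mh+Lh/n.$$
Interpolation gives a 1-Lipschitz polygonal path $\gamma_c:[0,\ell]\to X$ with $\gamma_c(0)=0$ and
$$f(c+\gamma_c(s))\le f(c)-Ms+L\rho\quad(0\le s\le\ell).\tag{8}$$
For all other $c$, put $\gamma_c=0$. Let $K(c)$ be the range of $\gamma_c$, and $Q(c)$ its set of vertices.

Apply Lemma 3.1 with the above $q$ if $X$ has (JN), and Lemma 3.2 otherwise. Intersect the bases with $\Omega_k$ and discard the empty ones. Doing this for all $k$ gives tubes $T_i$, with data $(A_i,c_i,u_i,r_i)$, whose bases cover $\Omega$.

A tube of scale $k$ lies within $\ell+3\tau\le2\ell$ of $\Omega_k$. By (7), all the tubes lie in $\Omega$, and the whole family is locally finite in $\Omega$.

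Below, $\ell,\tau,\rho$ and $\gamma_{c_i}$ refer to the scale of $T_i$. For $0\le t\le\tau+\ell$, write $t'=\min\{t,\tau\}$ and $t''=(t-\tau)_+$, and put
$$\pi_i(t)=t'u_i+\gamma_{c_i}(t'').$$
For $a\in A_i$ we have
$$f(a+\pi_i(t))\le f(a)-mt+2Lqt'-(M-m)t''.\tag{9}$$
For $t\le\tau$, this follows from $L+m\le2Lq$. For $t>\tau$, the Lipschitz property and (8) bound the left side by $f(a)-Mt''+L\tau+3L\rho$, which equals the right side.

*Step 3: the envelope.* Put $\Lambda_i=3L$ if $X$ has (JN), and $\Lambda_i=L+4L\tau/r_i$ otherwise. Define
$$G_i(y,t)=\inf_{a\in A_i}\big\{f(a)-mt-2Lr_i+\Lambda_i\|y-a-\pi_i(t)\|\big\},$$
$$F_i(y)=\min_{0\le t\le\tau+\ell}G_i(y,t).$$
The minimum exists because $G_i$ is Lipschitz in $t$. The function $F_i$ is $\Lambda_i$-Lipschitz, and $F_i<f$ on $A_i$.

Write $w=y-a-\pi_i(t)$. By (9), the expression in braces is at least
$$f(y)+(\Lambda_i-L)\|w\|-2L(r_i+qt')+(M-m)t''.$$
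Since $2L(r_i+qt')\le4L\tau=(M-m)\ell$, this has three consequences.

(i) $F_i\ge f$ off $T_i$. Indeed, a value below $f(y)$ forces $\|w\|<r_i+qt'$ under (JN), and $\|w\|<r_i$ otherwise.

(ii) $F_i\ge f-2L\omega$ on $X$. On $T_i$ this follows from $4L\tau\le L\ell$ and (7). Elsewhere it follows from (i).

(iii) $G_i(y,\tau+\ell)\ge f(y)$ for all $y$.

Set $\varphi=\min\{f,\inf_iF_i\}$. By (ii), $f-2L\omega\le\varphi\le f$. This gives the required bounds, and continuity at the points outside $\Omega$.

On $\Omega$ we have $\varphi<f$. By (i), $\varphi$ is there locally the minimum of finitely many $F_i$, hence locally Lipschitz. Under (JN), it is a finite-valued infimum of $3L$-Lipschitz functions on $X$, hence $3L$-Lipschitz.

*Step 4: descent.* Let $U\subset\Omega$ be an open set meeting only finitely many tubes. Let $V\subset B_X$ be the finite set of velocities of the corresponding polygonal paths $\pi_i$.

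For $y\in U$ we have $\varphi(y)=G_i(y,t)<f(y)$ for one of these indices $i$ and some $t$. By (iii), $t<\tau+\ell$. So there is $v\in V$ with $\pi_i(t+s)=\pi_i(t)+sv$ for small $s>0$. For such $s$,
$$\varphi(y+sv)\le G_i(y+sv,t+s)=G_i(y,t)-ms=\varphi(y)-ms.$$
This proves $(D_m)$. □

The theorem gives a dual description of slope bounds in every Banach space.

**COROLLARY 4.2.** *Let $f$ be Lipschitz on $X$, let $\Omega$ be open, and let $M>0$. The following are equivalent.*

(i) *$|\nabla f|\ge M$ on $\Omega$.*

(ii) *For each $m\in(0,M)$, $f$ is a uniform limit of continuous functions that are locally Lipschitz on $\Omega$ and whose approximate subgradients on $\Omega$ have norm at least $m$.*

*Proof.* Theorem 4.1 and Lemma 2.1(a) show that (i) implies (ii). Conversely, apply Lemma 2.1(b),(c) to the approximants, pass to the limit, and let $m\uparrow M$. This gives $\inf_{x+rB_X}f\le f(x)-Mr$ whenever $x+rB_X\subset\Omega$, which implies (i). □

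For distance functions on separable uniformly smooth spaces, a different argument gives a nearly optimal Lipschitz constant.

**THEOREM 4.3.** *Let $X$ be separable and uniformly smooth, let $S\subset X$ be nonempty and closed, and let $0<\varepsilon<1/2$. There is a $(1+\varepsilon)$-Lipschitz function $\varphi$ with $(1-\varepsilon)d_S\le\varphi\le d_S$ that satisfies $(D_{1-2\varepsilon})$ on $X\setminus S$.*

*Proof.* The space $X$ is reflexive, so $X^*$ is separable. Fix a dense sequence $(x_l)$ in $X$, a countable dense subset of $X^*$, and a countable base of open balls of $X$.

Let $\mathcal H$ be the set of finite convex combinations of the functions $\|\cdot-s\|$, $s\in S$. For each chosen functional $x^*$ and each basic ball, consider the class of $h\in\mathcal H$ such that $h-x^*$ is $\varepsilon/4$-Lipschitz on that ball. List the nonempty classes as $\mathcal H_1,\mathcal H_2,\dots$

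For $\nu,l\le n$, choose $h_{\nu,l,n}\in\mathcal H_\nu$ whose value at $x_l$ is within $\varepsilon/(2n)$ of the infimum over $\mathcal H_\nu$. Let $S_n\subset S$ be the finite set of points used in these combinations. Put
$$\theta_n(x)=\min\Big\{d_S(x),\ \frac1n+\min_{l\le n}\|x-x_l\|\Big\},\qquad\varphi=\min\Big\{d_S,\ \inf_n(d_{S_n}-\varepsilon\theta_n)\Big\}.$$
The Lipschitz constant and the bounds on $\varphi$ are immediate.

We claim that $\varphi(x)<d_S(x)$ for $x\notin S$. Take $s_k\in S$ with $\|x-s_k\|\to d_S(x)$, such that the derivatives $y_k^*$ of the norm at $x-s_k$ converge weakly. By uniform smoothness, all the functions $\|\cdot-s_k\|-y_k^*$ are $\varepsilon/8$-Lipschitz on one basic ball containing $x$. By Mazur's theorem, convex combinations of tails of $(y_k^*)$ converge in norm. Hence some class $\mathcal H_\nu$ attached to this ball satisfies $\inf_{h\in\mathcal H_\nu}h(x)=d_S(x)$.

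For large $n$, a point $x_l$ nearest to $x$ among $x_1,\dots,x_n$ lies in the ball, and $\theta_n(x)=1/n+\|x-x_l\|$. The difference of two members of $\mathcal H_\nu$ is $\varepsilon/2$-Lipschitz on the ball. Therefore
$$d_{S_n}(x)\le h_{\nu,l,n}(x)\le d_S(x)+\tfrac\varepsilon2\theta_n(x),$$
which proves the claim.

The functions $\theta_n$ are 1-Lipschitz and tend pointwise to zero, while $d_{S_n}\ge d_S$. So the claim shows that, near $x\notin S$, $\varphi$ is the minimum of finitely many functions $\|\cdot-s\|-\varepsilon\theta_n$. Near $x$, each of them has lower Dini derivative at most $-1+2\varepsilon$ in the fixed direction $(s-x)/\|s-x\|$. □

## 5. Error Bounds, Implicit Multifunctions and Penalization

Fix an admissible presubdifferential $\partial$ on the Banach space $X$. An *$m$-certificate* for a closed set $S$ is a continuous function $\varphi\ge0$, with zero set $S$ and locally Lipschitz off $S$, such that
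$$\|x^*\|\ge m\quad\text{for all }x\notin S,\ x^*\in\partial\varphi(x).$$
By criterion (2), such a function satisfies $m\,d_S\le\varphi$.

**THEOREM 5.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $S=\{f\le0\}\ne\emptyset$. Let $C\subset X$ and $M>0$. The following are equivalent.*

(i) *$M\,d_S\le f_+$ on $C$.*

(ii) *For each $m\in(0,M)$, there is an $m$-certificate $\varphi$ for $S$ with $\varphi\le f_+$ on $C$.*

*The certificate can be chosen independently of $\partial$. If $X$ is finite-dimensional or has (JN), it can be chosen $3M$-Lipschitz.*

*Proof.* If (ii) holds, then $m\,d_S\le\varphi\le f_+$ on $C$, and we let $m\uparrow M$.

Conversely, apply Theorem 4.1 to $M\,d_S$, with $\Omega=X\setminus S$ and $\delta=(M-m)d_S$. The resulting function satisfies $m\,d_S\le\varphi\le M\,d_S$. It is an $m$-certificate by Lemma 2.1(a). □

Taking for $C$ the whole space or a ball covers both global and local error bounds.

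*Remark 5.2.* The theorem is sharp in two respects.

First, for $\partial=\partial_a$ one cannot take $m=M$ in any infinite-dimensional space. Let $f=d_S$, with $S$ as in Proposition 2.2. A 1-certificate $\varphi\le d_S$ would equal $d_S$, which is not a certificate.

Second, the theorem fails for Clarke's subdifferential $\partial_C$ in every nonzero Banach space. Let $S=\{\|x\|\ge1\}$, and suppose that $\varphi\le d_S$ is an $m$-certificate for $\partial_C$. Since $\partial_C(-\varphi)=-\partial_C\varphi$ off $S$, Lemma 2.1(b) gives $|\nabla(-\varphi)|\ge m$ there. But $\varphi$ is bounded, so Ekeland's principle gives $z$ with $\varphi(z)\ge\varphi(0)>0$ and $|\nabla(-\varphi)|(z)<m$.

The same construction reverses the implicit multifunction theorem [13, Theorem 3.2].

**COROLLARY 5.3.** *Let $P$ be a metric space, let $f:X\times P\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous in $x$, and put $S(p)=\{x:f(x,p)\le0\}$. Suppose that $\bar x\in S(\bar p)$ and that $f(\bar x,\cdot)$ is upper semicontinuous at $\bar p$. Let $V\times W$ be a neighborhood of $(\bar x,\bar p)$ with $f(\bar x,\cdot)$ finite on $W$. For $M>0$, the following are equivalent.*

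(i) *$M\,d(x,S(p))\le f_+(x,p)$ on $V\times W$.*

(ii) *For each $m\in(0,M)$, there is $\varphi:X\times W\to[0,\infty)$ such that $\varphi\le f_+$ on $V\times W$, each $\varphi(\cdot,p)$ is an $m$-certificate for $S(p)$, and $\varphi(\bar x,\cdot)$ is continuous at $\bar p$.*

*Proof.* Either condition makes $S(p)$ nonempty for $p\in W$. Apply Theorem 5.1 for each $p$, with $C=V$. The continuity assertion follows from $0\le\varphi(\bar x,p)\le f_+(\bar x,p)\to0$ as $p\to\bar p$. □

Finally, consider minimizing a Lipschitz function $g$ over $S$. By Proposition 2.2, the classical penalized function $g+c\,d_S$ can have an infeasible $\partial_a$-stationary point for every $c>0$, even when $g=0$. A small change of the penalty removes all such points.

**COROLLARY 5.4.** *Let $S\subset X$ be nonempty and closed, and let $0<m<1$. There is a continuous $\varphi$, locally Lipschitz off $S$, with $m\,d_S\le\varphi\le d_S$ and the following property. For every $L$-Lipschitz $g:X\to\mathbb R$ and every $c>L/m$, the function $g+c\varphi$ has the same infimum and minimizers on $X$ as $g$ has on $S$, and*
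$$\|x^*\|\ge cm-L\quad\text{for all }x\notin S,\ x^*\in\partial_a(g+c\varphi)(x).$$

*Proof.* Apply Theorem 4.1 to $d_S$ on $X\setminus S$, with $\delta=(1-m)d_S$. The first assertion follows from
$$g+c\varphi\ge\inf_Sg+(cm-L)d_S.$$
For the second, $g+c\varphi$ satisfies $(D_{cm-L})$ off $S$, with the same finite sets of directions as $\varphi$. Now apply Lemma 2.1(a). □

We do not know whether the global Lipschitz conclusion of Theorem 4.1 holds without (JN), and we do not claim that the factor $3$ is optimal.
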